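\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\pf}{\noindent{\bf Proof of lemma.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{$k$ Workers in a Circular Warehouse at Finite Speed --\\ Low-density asymptotics for the stationary law and for blockages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skufca found the stationary density and the blockage frequency for $k$ workers who circle $n$ bins without passing, when their strides are geometric. He left the case of finite speed open. We treat that case asymptotically, together with every stride law that has an exponential moment and gives mass to $0$ and $1$. Uniformly over $2\le k<n$, a worker is blocked with frequency $r(k-1)/n+O((k/n)^2\log^4(2n/k))$, where $r$ is explicit. The error is optimal up to the logarithm. For fixed $k$ and $n\to\infty$, we also prove a pointwise product formula for the stationary density, at states where no three workers are within a polylogarithmic distance of each other. Under a speed limit, the weights are given in closed form by the roots of one polynomial.
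\end{abstract}

\section{Introduction}

Pickers in a narrow aisle, like carts on a shared rail, lose working time when the one in front stops. Skufca \cite{Sk} measured this loss exactly for workers who test successive bins, stopping at each with probability $s=1-q$. In his model a state with $b$ blocked workers has stationary weight $(q/s)^b$. The solution depends on letting a worker pass arbitrarily many bins in one time step. His paper ends by asking for the stationary density when at most $f$ failures per step are allowed.

{\bf Problem Statement.} A loop has $n$ bins and $k$ workers, with $2\le k<n$. At every step, each worker draws an independent copy of a nonnegative integer random variable $G$, the {\it stride}, and tries to advance $1+G$ bins. A worker who would reach or pass the new position of the worker ahead stops just behind it and is {\it blocked}. We assume throughout that
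\begin{equation}\label{A}
\PP(G=0)>0,\qquad \PP(G=1)>0,\qquad \EE e^{\theta G}<\infty\ \text{ for some }\theta>0 .
\end{equation}
Skufca's law is $\PP(G\ge j)=q^j$ with $0<q<1$. The {\it speed limit} $f\ge1$ replaces this $G$ by $\min(G,f)$. We want the stationary density $\pi$ and the long-run fraction $B$ of steps at which a given worker is blocked.

We construct explicit weights $w$ for a single gap, in which a blockage has weight $r$. For geometric strides they are Skufca's weights. Theorem \ref{T1} says that, for fixed $k$ and large $n$, the density is asymptotically the normalized product of these weights, unless three workers are close together. Theorem \ref{T2} says that
\[
B=r\,\frac{k-1}{n}+O\Big(\frac{k^2}{n^2}\log^4\frac{2n}{k}\Big),
\]
with a constant that depends only on the law of $G$. This determines $B$ asymptotically whenever $k/n\to0$, however many workers there are. We do not obtain an exact formula at finite $n$.

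Later models of picker blocking \cite{GMS,HJP} concentrate on unit and infinite walking speed, and Hong \cite{Ho} studies two workers at intermediate speeds. For $k=2$ our problem is a random walk between two barriers, for which ladder heights are the classical tool \cite{Fe}. On the line, Martin \cite{Ma09} found product forms for Bernoulli--geometric strides. For general laws, Brownian models describe closed networks of fixed size \cite{HWC}, and passage times near an axis in directed percolation are universal \cite{GW,Ma04,BM}. Those results concern scales at which only the mean and variance matter. A blockage occurs at the scale of one bin, and $r$ depends on more than these two moments. To our knowledge both theorems are new for general strides and $k\ge3$.

Our method is to compare the warehouse with Skufca's at equal variance. The use of strong approximation for passage times comes from \cite{GW,BM}. The comparison with a stationary system by crossing paths follows Cator and Pimentel \cite{CP}, and the smoothing argument is Nash's. In \S\ref{s2} we label and weight the states. In \S\ref{s3} we compare transitions over many steps. The density is found in \S\ref{s4}, and the blockage frequency in \S\ref{s5}.

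\section{Labeling and Weighting States}\label{s2}

Put $m=n-k$, and call $d=m/k$ the {\it mean gap}. Let $\mu$, $\sigma^2$ and $\phi(z)=\EE z^G$ be the mean, variance and generating function of $G$. Positive constants $c,C$ may change from line to line. Unless we say otherwise, they depend only on the law of $G$, and ``large'' means larger than such a constant.

Unroll the loop and label the workers by $i\in\ZZ$, with strides $G_{i+k}(t)=G_i(t)$. Let $y_i(t)$ be the position of worker $i$ at time $t$, minus $i+t$. Then $y(t)$ is a {\it profile}: an integer sequence with $y_i\le y_{i+1}$ and $y_{i+k}=y_i+m$. The motion is
\begin{equation}\label{dyn}
y_i(t)=\min\{y_i(t-1)+G_i(t),\,y_{i+1}(t)\}=\min_{j\ge i}\{y_j(t-1)+G_j(t)\}.
\end{equation}
The {\it gap} $x_i=y_{i+1}-y_i$ counts the free bins ahead of worker $i$. The {\it loss}
\[
L_i(t)=y_i(t-1)+G_i(t)-y_i(t)
\]
lies in $[0,G_i(t)]$, and it is positive exactly when worker $i$ is blocked. The {\it state} $X=(X_1,\dots,X_k)$ lists the gaps, with the zero gap of a blocked worker written as $0^*$.

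By \eqref{A}, the profile may stay fixed, and any one $y_i$ with $x_i>0$ may increase by one. Hence the stationary law $\pi$ is unique, and so it is invariant under rotation of the labels. In stationarity $B=\PP(L_i>0)$, and we write $\ell=\ell(d)=\EE L_i$, suppressing $k$. Every profile satisfies
\begin{equation}\label{per}
|y_{i+j}-y_i-jd|\le m\quad(j\ge0),\qquad jd/2\le y_{i+j}-y_i\le 2jd\quad(j\ge k).
\end{equation}

{\bf Weights for an isolated pair.} Let $\xi$ be the difference of two independent strides, and let $p$ be its law. Let $H$ be the first positive value of a random walk from $0$ with step law $p$. Put $h=\EE H$ and $\eta(z)=\EE z^H$. The renewal sequence of $H$ is given by $\sum_{a\ge0}u(a)z^a=1/(1-\eta(z))$, and we set $u(a)=0$ for $a<0$. Define
\begin{equation}\label{w}
r=\sigma^2/h,\qquad w(0^*)=r,\qquad w(0)=h-r,\qquad w(a)=hu(a)\quad(a\ge1).
\end{equation}
Since $p$ is symmetric, the Wiener--Hopf factorization \cite[XVIII.3]{Fe} reads
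\begin{equation}\label{WH}
1-\phi(z)\phi(1/z)=\kappa\,(1-\eta(z))(1-\eta(1/z)),\qquad |z|=1,
\end{equation}
for a constant $\kappa\in(0,1)$.

\begin{lemma}\label{Lw}
For all $a\in\ZZ$,
\begin{equation}\label{conv}
u(a)-(p*u)(a)=\kappa\,[\,1_{a=0}-\PP(H=-a)\,].
\end{equation}
Moreover $h<\infty$, and $0<hu(a)=1+O(e^{-ca})$ for $a\ge0$. We have
\[
r=\kappa h=\sigma\exp\Big(\frac1{4\pi}\int_0^{2\pi}\log\big(1-|\phi(e^{i\theta})|^2\big)\,d\theta\Big).
\]
If each gap $a\ge0$ has mass $hu(a)$ and moves to $a+\xi$, with negative outcomes recorded as $0^*$, then the resulting masses are $w$.
\end{lemma}

\pf Read \eqref{WH} as an identity of summable sequences, and convolve it with the bounded sequence $u$. This gives \eqref{conv}. As $u\le1$, it follows that $\kappa\PP(H=j)\le\PP(\xi\le-j)$ for $j\ge1$. Thus $\eta$ is analytic beyond the unit circle. Since $\PP(H=1)>0$, all $u(a)$ with $a\ge0$ are positive, and the only zero of $1-\eta$ in the closed disc is a simple zero at $1$. Subtracting the corresponding pole gives the estimate for $hu(a)$.

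Dividing \eqref{WH} by $|1-z|^2$ and letting $z\to1$ gives $\sigma^2=\kappa h^2$. So $r=\kappa h=\sigma\sqrt\kappa$. The integral formula follows because $\log|1-\eta|$ has mean zero on the circle, by Jensen's formula. Finally, \eqref{conv} says that $p*u$ equals $u$ on the positive integers, has mass $1-\kappa$ at zero, and has total mass $\kappa$ below zero. \eop

\begin{lemma}\label{Lf}
Under the speed limit $f$, put $D(z)=\sum_{j=-f}^fz^j$. The equation $D(z)=D(q)$ has $f$ roots $q,\zeta_1,\dots,\zeta_{f-1}$ in the open unit disc, and
\[
h=\prod_j(1-\zeta_j),\qquad \sum_{a\ge0}u(a)z^a=\frac1{(1-z)\prod_j(1-\zeta_jz)},\qquad
r=\frac{q-q^{2f+2}-(2f+1)sq^{f+1}}{s^2\prod_j(1-\zeta_j)} .
\]
For $f\ge6$, the function $q\mapsto r$ cannot be expressed in radicals.
\end{lemma}

\pf Here $\eta$ is a polynomial of degree $f$, so $1-\eta(z)=(1-z)\prod_{j<f}(1-\zeta_jz)$ with $0<|\zeta_j|<1$. From $\phi(z)=(s+q^{f+1}z^f(1-z))/(1-qz)$ we get
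\[
(1-qz)(1-q/z)\big(1-\phi(z)\phi(1/z)\big)=sq^{f+1}(1-z)(1-1/z)\big(D(q)-D(z)\big).
\]
Comparison with \eqref{WH} identifies the $\zeta_j$. Letting $z\to1$ gives $s\sigma^2=q^{f+1}(D(q)-2f-1)$, and the formulas follow.

For the last claim, write $D(z)=P(z+1/z)$. The polynomial $P$ has degree $f$ and has $f$ simple zeros in $(-2,2)$. So the critical points of $D$ in $\mathbb C\setminus\{0\}$ are simple, and they consist of $\pm1$ and $f-1$ conjugate pairs on the unit circle. With $N=2f+1$ we have $D(e^{2i\alpha})=\sin N\alpha/\sin\alpha$. At a critical point $N\cos N\alpha=D\cos\alpha$, so $D^{-2}=\sin^2\alpha+N^{-2}\cos^2\alpha$. This is strictly increasing on $[0,\pi/2]$, so the $f+1$ finite critical values are distinct.

The monodromy group of $D$ therefore acts on the $f$ pairs of roots $\{z,1/z\}$ as a transitive group generated by transpositions, that is, as $S_f$. The loop around $D(1)$ flips exactly one pair. Hence the group consists of all signed permutations. Taking the stabilizer of the root $q$, the Galois group of $\mathbb C(q,\zeta_1,\dots,\zeta_{f-1})$ over $\mathbb C(q)$ consists of all signed permutations of $f-1$ pairs. The flip $\zeta_j\mapsto1/\zeta_j$ multiplies $r$ by $-\zeta_j$, so this field is the normal closure of $\mathbb C(q,r)$. Its group is not solvable when $f-1\ge5$. \eop

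\noindent{\bf Example.} For $f=1$ we get $r=qs$. For $f=2$, the root $\zeta_1$ satisfies $\zeta_1+1/\zeta_1=-1-q-1/q$. At $q=1/2$ this gives $r=(11+\sqrt{33})/32\approx0.523$, against $r=1$ at infinite speed.

\medskip
{\bf Counting states in the geometric warehouse.} A tilde will denote the warehouse with $k$ workers and geometric strides of variance $\sigma^2$. Its ratio $\tilde r=\tilde q/\tilde s$ satisfies $\tilde r(1+\tilde r)=\sigma^2$. By Skufca's theorem \cite{Sk}, a state with $b$ blockages has stationary probability $\tilde r^b/Z_k(m)$, where
\begin{equation}\label{Z}
Z_k(m)=\sum_{b=0}^{k-1}\binom kb\binom{m+k-b-1}{k-b-1}\tilde r^{\,b}.
\end{equation}
We write $\hat y$ and $\hat x$ for a stationary profile of this warehouse and its gaps.

\begin{lemma}\label{Lgeo}
For large $d$, all $k\ge2$, $a\ge0$ and $j\ge1$:
\begin{enumerate}
\item[(a)] $\tilde\ell(d)=\sigma^2(k-1)/(kd)+O(d^{-2})$;
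\item[(b)] $\PP(\hat y_2-\hat y_0\le a)\le C(a+1)^2/d^2$;
\item[(c)] $\PP(\hat y_j-\hat y_0\notin[jd/2,2jd])\le Ce^{-cj}$.
\end{enumerate}
\end{lemma}

\pf The ratio of consecutive terms of \eqref{Z} gives
\[
k\tilde B=\EE b=\tilde r\,\EE\frac{(k-b)(k-b-1)}{n-b-1},
\qquad\text{so}\qquad
\frac{\tilde r(k-1)}{n+2\tilde rk}\le\tilde B\le\frac{\tilde r(k-1)}m .
\]
The loss of worker $0$ is the excess of its stride over $\min_{1\le j<k}(\hat y_j-\hat y_0+\tilde G_j)$, which is independent of that stride. Lack of memory gives $\tilde\ell=(1+\tilde r)\tilde B$, proving (a).

Since $\tilde B=\tilde rZ_{k-1}(m)/Z_k(m)$, the upper bound, applied with any number $l\le k$ of workers, gives $Z_{l-1}(m)/Z_l(m)\le1/d$. Also $Z_l$ is nondecreasing on the positive integers. Thus any two prescribed values of $\hat x_0,\hat x_1$ with sum below $m$ have probability at most $(1+\tilde r)^2/d^2$. This proves (b), which is trivial for $a\ge d$.

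In (c) we may assume that $j$ is large and, by \eqref{per}, that $j<k$. Any $b$ prescribed workers are all blocked with probability $\tilde r^bZ_{k-b}(m)/Z_k(m)\le(\tilde r/d)^b$. By a union bound, outside probability $2e^{-j}$ there are $j'\ge0.9j$ unblocked workers among $0,\dots,j-1$ and $k'\ge0.9k$ in all. Condition on the blocked set. If $j'=k'$, then $\hat y_j-\hat y_0=m\in[jd,2jd]$.

Otherwise, encode the unblocked gaps by $k'-1$ bars placed uniformly among $m+k'-1$ places. Then $\hat y_j-\hat y_0+j'$ is the place of bar $j'$. A sum below $jd/2$ needs at least $0.9j$ bars in the first $jd/2+j$ places, where at most $0.6j$ are expected. A sum above $2jd$ needs fewer than $j$ bars in the first $2jd$ places, where at least $1.5j$ are expected. The Chernoff bound for sampling without replacement gives (c). \eop

\section{Transitions over Many Steps}\label{s3}

A {\it route} in $[i,i+j]$ is a sequence of labels $i+j\ge\gamma_1\ge\dots\ge\gamma_t\ge i$. Put
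\[
\Gamma_i(j,t)=\max_\gamma\sum_{\tau=1}^t\big(\mu-G_{\gamma_\tau}(\tau)\big),\qquad
g(j,t)=\EE\Gamma_i(j,t),\qquad W_i(t)=\sum_{\tau=1}^t(G_i(\tau)-\mu).
\]
These quantities do not involve $m$. The function $\Gamma_i(j,t)$ is nondecreasing in $j$, equals $-W_i(t)$ at $j=0$, and is at most $\mu t$. Iterating \eqref{dyn} gives
\begin{equation}\label{path}
y_i(t)=\mu t+\min_{j\ge0}\{y_{i+j}(0)-\Gamma_i(j,t)\}.
\end{equation}

We use three standard tools. The first is Bernstein's inequality,
\begin{equation}\label{bern}
\PP\big(\max_{\tau\le t}|W_i(\tau)|>a\big)\le2e^{-c\min(a^2/t,\,a)}.
\end{equation}

The second is the following inequality from \cite{BLM}. Let $Y$ be a function of independent variables, and obtain $Y^{(l)}$ by resampling the $l$th. If the conditional mean of $\sum_l(Y-Y^{(l)})_+^2$ given the original variables is at most a constant $V$, then $\PP(Y>\EE Y+a)\le e^{-a^2/4V}$. Resampling can lower $\Gamma_i(j,t)$ only through the $t$ strides of a chosen optimal route, and then by at most the new stride. So $V=t\,\EE G^2$ is admissible, and
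\begin{equation}\label{conc}
\PP\big(\Gamma_i(j,t)>g(j,t)+a\big)\le e^{-ca^2/t}\qquad(a\ge0).
\end{equation}

The third is the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}. Applied to $G$ and $\tilde G$ with the same Gaussian sequence, it couples the two stride sequences of a worker so that
\begin{equation}\label{kmt}
\PP\big(\max_{\tau\le t}|W_i(\tau)-\tilde W_i(\tau)|>C\log t+a\big)\le Ce^{-ca}.
\end{equation}
We use this coupling independently for the $k$ workers. A route in $[i,i+j]$ has at most $j+1$ constant stretches, so
\begin{equation}\label{lip}
|\Gamma_i(j,t)-\tilde\Gamma_i(j,t)|\le2(j+1)\max_{i\le l\le i+j,\ \tau\le t}|W_l(\tau)-\tilde W_l(\tau)| .
\end{equation}

\subsection{Lost distance.}

Let $M_t(d)=\max_{j\ge0}\{\Gamma_0(j,t)-jd\}$, and let $j^*$ be the least maximizer. Comparison with $j=0$ gives $\EE M_t(d)\ge0$ and $j^*d\le\sum_{\tau\le t}G_0(\tau)$. For a stationary initial profile $y$, independent of the strides, \eqref{path} gives
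\begin{equation}\label{loss}
\ell t=\EE\max_{j\ge0}\{\Gamma_0(j,t)-(y_j-y_0)\}.
\end{equation}

\begin{lemma}\label{Lloss}
For $d\ge1$ and $t\ge2$,
\begin{equation}\label{flat}
0\le t\,\ell(d)-\EE M_t(d)\le C\sqrt t\log t .
\end{equation}
For large $d$ we have $\ell(d)=\sigma^2(k-1)/m+O(d^{-2}\log d)$. In particular, $\ell(d)\le C/d$ for all $d\ge1$.
\end{lemma}

\pf Take $j=j^*$ in \eqref{loss}. Since $j^*$ is independent of $y$ and $\EE(y_j-y_0)=jd$, this gives the lower bound in \eqref{flat}.

For the upper bound, \eqref{per} and \eqref{loss} give $\ell Nt\le\EE M_{Nt}(d)+m$ for every $N$. Cut a route into $N$ time blocks of length $t$, and sum over the label decrements of the blocks. Independence of the blocks gives
\[
\EE e^{\theta M_{Nt}(d)}\le S^N,\qquad S=\sum_{j\ge0}\EE e^{\theta(\Gamma_0(j,t)-jd)} .
\]
Jensen's inequality and $N\to\infty$ yield $\ell t\le\theta^{-1}\log S$. Take $\theta=t^{-1/2}$. By \eqref{conc}, the $j$th term of $S$ is at most $Ce^{\theta(g(j,t)-jd)}$. Also $g(j,t)-jd\le\min(\EE M_t(d),\,\mu t-j)$. Hence $S\le Ct\,e^{\theta\EE M_t(d)}$, proving \eqref{flat}.

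Now let $d$ be large, $t=\lceil d^4\rceil$, and $\lambda=\lceil C\log d\rceil$ with $C$ large. Outside probability $O(t^{-2})$, the strides of worker $0$ total at most $t^2$ in both warehouses, and the maximum in \eqref{kmt} is at most $\lambda/2$ for $0\le i\le t^2$. On that event the maximizers are at most $t^2$, so \eqref{lip} gives
\[
\tilde M_t(d+\lambda)-\lambda\le M_t(d)\le\tilde M_t(d-\lambda)+\lambda .
\]
These variables have second moments $O(t^2)$, so the exceptional event contributes $O(1)$ to their means. Apply \eqref{flat} to both laws, and then Lemma \ref{Lgeo}(a), to get the estimate for $\ell$. For bounded $d$, use $\ell\le\mu$. \eop

\begin{lemma}\label{LG}
There are constants $c_1,C_1>0$ such that $\PP(\Gamma_i(j,t)>C_1\sqrt{jt})\le e^{-j}$ for all $j,t\ge1$, while for $1\le j\le t$,
\[
g(j,t)\ge c_1\sqrt{jt},\qquad\PP\big(\Gamma_i(j,t)<c_1\sqrt{jt}\big)\le Ce^{-cj}.
\]
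The same holds for $\tilde\Gamma$.
\end{lemma}

\pf For $j<t$, Lemma \ref{Lloss} with mean gap $\delta=\lceil\sqrt{t/j}\rceil$ gives $g(j,t)\le j\delta+Ct/\delta\le C\sqrt{jt}$. For $j\ge t$, the same bound follows from $g\le\mu t$. Now apply \eqref{conc}.

For the lower bounds, split time into $j$ blocks of length $\lfloor t/j\rfloor$ or $\lceil t/j\rceil$. Build a route backwards in time from label $i$. In each block use the better of the current label and the next one. Since $k\ge2$, the gain in a block is the maximum of two independent centered sums, whatever the current label. The gains are thus independent, with means at least $c\sqrt{t/j}$. After division by $\sqrt{t/j}$ they have uniformly exponential tails, by \eqref{bern}. Bernstein's inequality for their sum completes the proof. The geometric law also satisfies \eqref{A}, so we may choose common constants. \eop

\subsection{Comparison with a stationary geometric warehouse.}

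Call a profile {\it $(\delta,K)$-spread} if $y_{i+j}-y_i\ge\delta j$ for all $i$ and all $j\ge K$. No assumption on $m$ is made in the next lemma.

\begin{lemma}\label{Lcomp}
There is a constant $\beta\in(0,1)$ with the following property. Let $\delta$ be a large integer, let $K\ge\lambda\ge1$ be integers, and put $t=K\delta^2$. Start $y$ and $\tilde y$ from the same $(\delta,K)$-spread profile. Let $\hat y$ be stationary with $k$ workers and mean gap $\lfloor\beta\delta\rfloor$, driven by the strides of $\tilde y$. Outside probability $Cke^{-c\lambda}$, for all $i$,
\begin{gather}
|y_i(t)-\tilde y_i(t)-(\mu-\tilde\mu)t|\le CK(\lambda+\log t),\label{c1}\\
\tilde y_{i+1}(t)-\tilde y_i(t)\ge\hat y_{i+1}(t)-\hat y_i(t).\label{c2}
\end{gather}
\end{lemma}

\pf Choose an integer $C_2\ge1$ such that $a-C_1\sqrt a>1$ for $a\ge C_2$. Choose an integer $C_3$ with $c_1\sqrt{C_3}\ge C_1\sqrt{C_2}+2$, and put $\beta=1/(2C_3)$. By \eqref{bern} and Lemmas \ref{Lgeo}(c) and \ref{LG}, outside probability $Cke^{-cK}$ the following hold for all $i$, the first line for both laws:
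\begin{gather*}
W_i(t)\le K\delta,\qquad\Gamma_i(j,t)\le C_1\delta\sqrt{jK}\quad(j\ge K),\\
\tilde\Gamma_i(C_3K,t)\ge c_1\sqrt{C_3}\,K\delta,\qquad\hat y_{i+C_3K}(0)-\hat y_i(0)\le K\delta .
\end{gather*}
For $j\ge C_2K$ we then have $y_{i+j}(0)-y_i(0)-\Gamma_i(j,t)>K\delta\ge W_i(t)$, and likewise with tildes. So the minimizers in \eqref{path} for $y$ and $\tilde y$ are below $C_2K$. Now \eqref{kmt} and \eqref{lip} give \eqref{c1}.

For $\hat y$, the quantity $\hat y_{i+j}(0)-\hat y_i(0)-\tilde\Gamma_i(j,t)$ is at least $-C_1\sqrt{C_2}K\delta$ when $j\le C_2K$. It is strictly smaller at $j=C_3K$. So its minimizers exceed $C_2K$.

Consequently $\tilde y_{i+1}(t)$ is attained from a label $a$ by a route in $[i+1,a]$, and $\hat y_i(t)$ is attained from a label $b>a$ by a route in $[i,b]$. The pointwise minimum and maximum of these routes are routes in $[i,a]$ and $[i+1,b]$. Together they use the same strides as the original two. Hence $\tilde y_i(t)+\hat y_{i+1}(t)\le\tilde y_{i+1}(t)+\hat y_i(t)$, which is \eqref{c2}. \eop

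\section{Stationary Distribution}\label{s4}

In this section $k$ is fixed, and constants may depend on it. If workers met only in pairs, Lemma \ref{Lw} would give one factor $w$ for each gap. We measure the distance of a state from a meeting of three workers by $\Delta=\min_i(x_i+x_{i+1})$.

\begin{theorem}\label{T1}
Assume \eqref{A} and fix $k\ge2$. For every $n>k$ and every state $X$ with $\Delta\ge\log^{3k}n$,
\[
\Big|\binom{n-1}{k-1}\pi(X)-\prod_{i=1}^kw(X_i)\Big|\le\frac{C\log^{3k}n}{\Delta}.
\]
\end{theorem}

{\bf Outline of proof.} We may assume that $n$ is large. There are three steps.
\begin{enumerate}
\item The stationary gaps can be coupled to Skufca's within distance $O(\log^2n)$.
\item Near $X$, the process consists of independent pairs and single workers, and its transition probabilities vary slowly with the starting point.
\item Running that process smooths out the coupling error and produces the weights.
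\end{enumerate}

\begin{lemma}[Step 1]\label{Lcoup}
The stationary gap vectors $x$ and $\hat x$, with the same $k$ and $n$, can be coupled so that $\PP(\|x-\hat x\|_\infty>C\log^2n)\le Cn^{-k}$.
\end{lemma}

\pf We first show that two geometric warehouses of this size, driven by the same strides, have equal gaps after $T=m^2$ steps with probability at least $c$. By Donsker's theorem, the event
\[
\big|\tilde W_i(\tau)+7km(\tau/T)1_{k\mid i}\big|\le d/2\qquad\text{for all $i$ and all $\tau\le T$}
\]
has probability at least $c$. On this event, consider a route in $[i,i+j]$ that spends a fraction $\theta$ of its time at multiples of $k$. By \eqref{per}, its cost $y_{i+j}-y_i+\sum_\tau(\tilde G_{\gamma_\tau}(\tau)-\tilde\mu)$ is at least $jd-m-7km\theta-(j+1)d$. The constant route at the least multiple of $k$ that is $\ge i$ costs at most $m-7km+d/2$. So an optimal route has $1-\theta<3/(7k)$.

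Choose optimal routes for $i=1,\dots,k$ in both warehouses. At some time $\tau$, all $2k$ of them are at multiples of $k$. In either warehouse, the position of worker $i$ at time $T$, minus that of worker $0$ at time $\tau-1$, is therefore
\[
\min\Big\{\gamma_\tau d+\sum_{\tau'=\tau}^T\tilde G_{\gamma_{\tau'}}(\tau'):\ k\mid\gamma_\tau,\ \gamma_\tau\ge\dots\ge\gamma_T\ge i\Big\}.
\]
This expression is the same for both, so the gaps agree from time $T$ on.

Now take $\delta=\lfloor d/2\rfloor$, $K=\lambda=\lceil C\log n\rceil$ with $C$ large, and $t=K\delta^2$. Every profile is $(\delta,K)$-spread, by \eqref{per}. Start $y$ in stationarity and $\tilde y$ from the same profile. By \eqref{c1}, their gaps at time $t$ differ by $O(\log^2n)$ outside probability $Cn^{-k}$. By the preceding argument, repeated $\lfloor t/T\rfloor$ times, the gaps of $\tilde y(t)$ agree with those of a stationary geometric copy outside probability $n^{-k}$. \eop

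{\bf The process of pairs.} Fix $X$ as in the theorem, with gap vector $x$, and let $I=\{i:x_i<\Delta/2\}$. The pairs of workers $\{i,i+1\}$, $i\in I$, are disjoint modulo $k$. Let $Q$ be the chain in which passing is forbidden only within these pairs. Its gaps lie in
\[
\Omega=\Big\{x'\in\ZZ^k:\ \sum_i x'_i=m,\quad x'_i\ge0\text{ for }i\in I\Big\}.
\]
Join two points of $\Omega$ by an edge when they differ by one worker advancing one bin. Write $\|\nabla F\|_1$ and $\|\nabla F\|_2$ for the norms of the differences of $F$ along edges.

Put $\omega(x')=\prod_{i\in I}hu(x'_i)$, which lies between two positive constants. For $t\ge1$, let $\Psi_t(x')$ be the probability that $Q$, started at $x'$, is in state $X$ at time $t$. Give counting measure to the position of each single worker and each leader of a pair, and give the measure $hu$ to each gap within a pair. By Lemma \ref{Lw} this product is invariant, and one step marks those gaps with masses $w$. Passing to the quotient by common translations shows that $\omega$ is $Q$-invariant and that
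\begin{equation}\label{inv}
\sum_{\Omega}\omega\Psi_t=\prod_{i\in I}w(X_i).
\end{equation}

\begin{lemma}[Step 2]\label{Lsm}
Let $U=\{x'\in\Omega:\|x'-x\|_\infty\le\Delta/5\}$. There is a time $t$ for which $\Psi=\Psi_t$ satisfies
\[
\pi(X)=\EE_\pi\Psi+O(n^{-k}),\qquad\sum_{\Omega\setminus U}\Psi=O(n^{-k}),\qquad
\|\nabla\Psi\|_1\le\frac{C\log^{(k+1)/2}n}{\Delta}.
\]
\end{lemma}

\pf Let $t_0=\lceil\Delta^2/\log^2n\rceil$, let $t\in[t_0,2t_0]$, and put $W^*=\max_{i,\,\tau\le t}|W_i(\tau)|$. In either chain, the gaps stay within $4kW^*$ of their initial values up to time $t$. Indeed $|\Gamma_i(j,\tau)|\le2(j+1)W^*$. For $Q$, only $j\le1$ occurs in \eqref{path}. For the original chain the claim is trivial if $2kW^*>m$, and otherwise it follows from $y_{i+j}-y_i\ge\lfloor j/k\rfloor m$.

Run both chains from the same point with the same strides. Suppose that $W^*\le\Delta/(20k)$ and that one of them ends at $X$. Its gaps outside $I$ then stay positive, so the two trajectories coincide. By \eqref{bern}, for $a\ge\Delta/5$,
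\[
\PP(4kW^*\ge a)\le C\exp(-ca\Delta^{-1}\log^2n).
\]
This proves the first claim. Since $\Psi_t(x')\le\PP(4kW^*\ge\|x'-x\|_\infty)$, it also proves the second.

For the third we use Nash's inequality on a lattice of dimension $k-1$ (see \cite{CKS}):
\[
\|F\|_2^{2+4/(k-1)}\le C\|\nabla F\|_2^2\,\|F\|_1^{4/(k-1)}.
\]
It also holds on $\Omega$. To see this, extend $F$ to the lattice $\sum x_i'=m$ by sorting the two positions in each pair. Sorting is boundedly many-to-one and maps edges to edges.

Let $A_t=\sum\omega\Psi_t^2$. By \eqref{A}, $Q$ stays put with probability at least $c$, and it crosses each edge in at least one direction with probability at least $c$. Since $\Psi_{t+1}=Q\Psi_t$ and $\omega$ is invariant,
\[
A_t-A_{t+1}=\sum_{x'}\omega(x')\operatorname{Var}_{Q(x',\cdot)}\Psi_t\ge c\|\nabla\Psi_t\|_2^2\ge cA_t^{1+2/(k-1)},
\]
where the last step uses \eqref{inv}. Hence $A_t\le Ct^{-(k-1)/2}$. Summing the first inequality over $[t_0,2t_0]$, we find a $t$ in this range with $\|\nabla\Psi_t\|_2^2\le Ct_0^{-(k+1)/2}$. Apply Cauchy--Schwarz to the $O(\Delta^{k-1})$ edges that meet $U$, and the second claim to the other edges. \eop

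\noindent{\bf Proof of Theorem \ref{T1} (Step 3).} Two gap vectors at distance $O(\log^2n)$ are joined by a path of $O(\log^2n)$ edges: align their profiles at label $0$, and raise each to their pointwise maximum one bin at a time. Each value of $\hat x$ has probability $O(n^{1-k})$, and each edge is within distance $O(\log^2n)$ of $O(\log^{2k-2}n)$ points. Lemma \ref{Lcoup} therefore gives
\[
|\EE_\pi\Psi-\EE\Psi(\hat x)|\le Cn^{1-k}(\log n)^{2k-2}\|\nabla\Psi\|_1+Cn^{-k}.
\]
By Skufca's theorem, the law of $\hat x$ is $\tilde\omega/Z_k(m)$, where $\tilde\omega(x')=\prod_i(1+\tilde r1_{x'_i=0})$ on nonnegative vectors. Also $Z_k(m)=\binom{n-1}{k-1}(1+O(1/n))$. On $U$ the gaps outside $I$ are positive, so $|\tilde\omega-\omega|\le C\sum_{i\in I}e^{-cx'_i}$ there.

For $i\in I$, partition $\Omega$ into the half-lines obtained by advancing worker $i+1$. On each of them $\Psi$ tends to zero, so its supremum is at most its variation. Hence $\sum_{x'}e^{-cx'_i}\Psi(x')\le C\|\nabla\Psi\|_1$. Together with \eqref{inv} and Lemma \ref{Lsm}, these estimates give
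\[
\binom{n-1}{k-1}\pi(X)=\prod_{i\in I}w(X_i)+O\big((\log n)^{2k-2}\|\nabla\Psi\|_1+1/n\big).
\]
The error is $O(\Delta^{-1}\log^{3k}n)$. Finally, $w(X_i)=1+O(e^{-c\Delta})$ for $i\notin I$. \eop

\noindent{\bf Example.} Some condition on $\Delta$ is necessary. Let $k=3$ and $f=2$, and suppose that the product formula held in the limit for all fixed $X_1,X_2$. Put
\[
\Phi(j)=\sum_au(a)\PP(G\ge a+j),\qquad b_j=\PP(G\ge j)\sum_au(a)\PP(G=j-a).
\]
For large $n$, gaps $1$ and $2$ both become zero exactly when $G_2\ge x_2+G_3$ and $G_1\ge x_1+x_2+G_3$. Balance would then give $\sum_{j=0}^2b_j\Phi(j)=1$. Lemma \ref{Lw} gives $\sum b_j=1$ and $\sum\PP(G=j)\Phi(j)=1$. Since $b_0=\PP(G=0)$ and $\Phi(1)>\Phi(2)$, we would have $b_1=\PP(G=1)$. This means $u(1)=s$, or $\zeta_1=-q$, which contradicts $\zeta_1+1/\zeta_1=-1-q-1/q$.

\section{Calculating the Frequency of Blockages}\label{s5}

Constants are again independent of $k$, and $y$ denotes a stationary profile. The main task is to show that three workers rarely meet. Lemma \ref{Lcoup} cannot do this uniformly in $k$. Instead we rule out crowding on a very large scale, and then pass to small scales with Lemma \ref{Lcomp}.

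\begin{lemma}\label{Lblock}
There is $c_2\in(0,1)$ such that, for large $d$ and all integers $v\ge d$,
\[
\PP(y_v-y_0<c_2vd)\le Cv^{-1/2}\log v .
\]
\end{lemma}

\pf Let $t=\lceil\epsilon^2vd^2\rceil$, with $\epsilon$ a small constant. For large $d$ we have $v\le t\le2\epsilon^2vd^2$. Let $j^*$ be the least maximizer in $M_t(d)$, and put $Y=\Gamma_0(j^*+v,t)-\Gamma_0(j^*,t)$. We have
\[
\Gamma_0(j^*,t)+M_t(d)=2\Gamma_0(j^*,t)-j^*d\le2M_t(\lfloor d/2\rfloor).
\]
So $\EE\Gamma_0(j^*,t)\le Ct/d$ by Lemma \ref{Lloss}. Lemma \ref{LG} then gives $\EE Y\ge g(v,t)-Ct/d\ge(c_1\epsilon-C\epsilon^2)vd$. Fix $\epsilon$ and $c_2$ so that this is at least $2c_2vd$.

In \eqref{loss}, keep only the two candidates $j^*$ and $j^*+v$. Given the strides, $y_{j^*+v}-y_{j^*}$ has the law of $y_v-y_0$. By this and Jensen's inequality,
\[
\ell t-\EE M_t(d)\ge\EE\big(Y-(y_v-y_0)\big)_+\ge\EE\big(\EE Y-(y_v-y_0)\big)_+\ge c_2vd\;\PP(y_v-y_0<c_2vd).
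\]
By \eqref{flat}, the left side is at most $Cd\sqrt v\log v$. \eop

\begin{lemma}\label{Ltri}
For large $d$, all $k\ge2$ and all $a\ge0$,
\[
\PP(x_0+x_1\le a)\le C(a+\log^2d)^2/d^2 .
\]
\end{lemma}

\pf Put $v=\lceil d^{10}\rceil$ and $N=v\lceil d^2\rceil$. Divide the labels into consecutive blocks $[lv,(l+1)v]$. By Lemma \ref{Lblock}, outside probability $O(d^{-2})$ the profile $y(0)$ rises by at least $c_2vd$ across every block in $[0,2N]$. Condition on such a profile.

Form an auxiliary warehouse $y'$ with $k'=\min(k,N)$ workers. Set $y'_j(0)=y_j(0)$ for $0\le j\le k'$, use the original strides for labels $0,\dots,k'-1$, and extend gaps and strides periodically. If $k\le N$, this is the original warehouse.

The profile $y'(0)$ is $(\lfloor c_2d/2\rfloor,4v)$-spread. Indeed, an interval of length $j\ge4v$ contains at least $j/(2v)$ blocks. If $k>N$, every block of $y'(0)$ has the required rise. If $k\le N$, intervals shorter than $k$ can be shifted into $[0,2N]$, and \eqref{per} covers the others.

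Let $\lambda=\lceil C\log d\rceil$ with $C$ large. Suppose that $y'$ is currently $(\delta,K)$-spread, with $cd\le\delta\le d$ and $\lambda\le K\le4v$. Run it for $K\delta^2$ steps. As $k'\le N$, Lemma \ref{Lcomp} shows that, outside probability $O(d^{-2})$, it then satisfies
\begin{equation}\label{round}
y'_{i+j}-y'_i\ge\hat y_{i+j}-\hat y_i-CK\log d\qquad(i\in\ZZ,\ j\ge0),
\end{equation}
where $\hat y$ is stationary with mean gap $\delta'=\lfloor\beta\delta\rfloor$. Put $K'=\max(\lambda,\lceil K/\sqrt d\rceil)$. By Lemma \ref{Lgeo}(c), outside a further probability $O(d^{-2})$ the right side of \eqref{round} is at least
\[
j\delta'/2-Cj\sqrt d\log d\ge j\delta'/4\qquad\text{for all $i$ and all $j\ge K'$.}
\]
So the new profile is $(\lfloor\delta'/4\rfloor,K')$-spread.

After $21$ such rounds $K=\lambda$, and $\delta$ is still at least a constant multiple of $d$. One more round gives $y'_2-y'_0\ge\hat y_2-\hat y_0-C\log^2d$. By Lemma \ref{Lgeo}(b), the claimed bound holds for $y'_2(T)-y'_0(T)$, where $T\le Cvd^2$ is the deterministic total duration of the rounds.

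It remains to compare $y'$ with $y$ when $k>N$. Let $i\in\{0,2\}$. In \eqref{path} at time $T$, the candidates with $i+j<N$ are the same in both warehouses. Those with $i+j\ge N$ give a position of at least $y_N(0)\ge y_i(0)+cvd^3$. The candidate $j=0$ gives at most $y_i(0)+2\mu T$ outside probability $O(d^{-2})$, and this is smaller for large $d$. So $y_i(T)=y'_i(T)$ outside that probability. Removing the conditioning and using the stationarity of $y(T)$ completes the proof. \eop

\begin{theorem}\label{T2}
Assume \eqref{A}. There is a constant $C$, depending only on the law of $G$, such that for all $2\le k<n$,
\[
\Big|B-r\,\frac{k-1}n\Big|\le C\,\frac{k^2}{n^2}\log^4\frac{2n}k .
\]
For each fixed $a\in\{0,1,2,\dots\}$, the same bound holds for $|\pi(X_1=a)-w(a)(k-1)/n|$, with $C$ depending also on $a$.
\end{theorem}

\noindent{\bf Proof of theorem.} The claims are trivial for bounded $d$. Let $d$ be large and put $\varepsilon=d^{-2}\log^4d$. Take one step from stationary gaps $x$, and set
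\[
A=x_0+G_1-G_0,\qquad A'=A-L_1 .
\]
By \eqref{dyn}, the new gap of worker $0$ is $\max(A',0)$, and $L_0=\max(-A',0)$. Also $A'\ge x_0-G_0$, and $L_1>0$ forces $G_1>x_1$.

Let $F:\ZZ\to\mathbb R$ satisfy $|F(b)-F(b-1)|\le Ce^{-c\max(b,0)}$, with $c$ small. Then
\[
|F(A)-F(A')|\le CL_1e^{-cA'}\le CG_1e^{c(G_0+G_1)}e^{-c(x_0+x_1)}.
\]
The strides are independent of $x$, so by \eqref{A} and Lemma \ref{Ltri} the right side has mean $O(\varepsilon)$. Stationarity gives $\EE F(\max(A',0))=\EE F(x_0)$. Therefore
\begin{equation}\label{bal}
\EE\big[(p*F-F)(x_0)\big]=\EE\big[F(-L_0)-F(0);\ L_0>0\big]+O(\varepsilon).
\end{equation}

First take $F(b)=h\sum_{j\le b}u(j)-b$, which is admissible by Lemma \ref{Lw}. Summing \eqref{conv} shows that $p*F=F$ on $b\ge0$. Moreover $F(0)=h$, and $F(b)=-b$ for $b<0$. So \eqref{bal} reads $\ell-hB=O(\varepsilon)$. By Lemma \ref{Lloss},
\[
B=\frac{\sigma^2}{h}\,\frac{k-1}m+O(\varepsilon)=r\,\frac{k-1}n+O(\varepsilon).
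\]

Next take $F(b)=\kappa^{-1}\sum_{j=0}^au(a-j)u(b-j)$. This is admissible with a constant depending on $a$. It vanishes for $b<0$, and $F(0)=u(a)/\kappa$. For $b\ge0$, \eqref{conv} and the renewal equation give
\[
(F-p*F)(b)=u(a-b)-\sum_{l\ge1}\PP(H=l)\,u(a-b-l)=1_{b=a}.
\]
So \eqref{bal} yields $\PP(x_0=a)=Bu(a)/\kappa+O(\varepsilon)=hu(a)(k-1)/n+O(\varepsilon)$. For $a=0$, subtract $B$ to obtain the unblocked part. \eop

\noindent{\bf Example.} For geometric strides and $k=2$, Skufca's formula gives $B=r/(n-1+2r)$. When $r\ne1/2$, this differs from $r/n$ by order $n^{-2}$. Thus the power of $k/n$ in the error of Theorem \ref{T2} cannot be raised.

\section{Conclusion}

At low density, Skufca's blockage formula holds to leading order for every stride law satisfying \eqref{A}, once $q/s$ is replaced by $\sigma^2/\EE H$, and the error is uniform in the number of workers. For fixed $k$, his product density also persists asymptotically, with the weights \eqref{w}, wherever $\Delta/\log^{3k}n\to\infty$. By Lemma \ref{Ltri}, the states excluded from Theorem \ref{T1} have total probability $O(n^{-2}\log^{6k}n)$, far below the probability of a blockage.

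The example in \S\ref{s4} shows that, under a speed limit, the product formula can fail where three workers meet. We have not determined the limiting density at those states, and an exact formula for general $k$, $n$ and $f$ remains open.

\begin{thebibliography}{99}\small
\bibitem{Sk} J.~D. Skufca, $k$ workers in a circular warehouse: a random walk on a circle, without passing, {\it SIAM Review} 47 (2005); arXiv:math/0309039.
\bibitem{GMS} K.~R. Gue, R.~D. Meller and J.~D. Skufca, The effects of pick density on order picking areas with narrow aisles, {\it IIE Transactions} 38 (2006).
\bibitem{HJP} S. Hong, A.~L. Johnson and B.~A. Peters, A note on picker blocking models in a parallel-aisle order picking system, {\it IIE Transactions} 45 (2013).
\bibitem{Ho} S. Hong, Two-worker blocking congestion model with walk speed $m$ in a no-passing circular passage system, {\it European J. Oper. Res.} 235 (2014).
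\bibitem{Fe} W. Feller, {\it An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.
\bibitem{Ma09} J.~B. Martin, Batch queues, reversibility and first-passage percolation, {\it Queueing Systems} 62 (2009); arXiv:0902.2026.
\bibitem{HWC} J.~M. Harrison, R.~J. Williams and H. Chen, Brownian models of closed queueing networks with homogeneous customer populations, {\it Stochastics Stochastics Rep.} 29 (1990).
\bibitem{GW} P.~W. Glynn and W. Whitt, Departures from many queues in series, {\it Ann. Appl. Probab.} 1 (1991).
\bibitem{Ma04} J.~B. Martin, Limiting shape for directed percolation models, {\it Ann. Probab.} 32 (2004).
\bibitem{BM} T. Bodineau and J.~B. Martin, A universality property for last-passage percolation paths close to the axis, {\it Electron. Comm. Probab.} 10 (2005).
\bibitem{CP} E. Cator and L.~P.~R. Pimentel, On the local fluctuations of last-passage percolation models, {\it Stochastic Process. Appl.} 125 (2015).
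\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, Concentration inequalities using the entropy method, {\it Ann. Probab.} 31 (2003).
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's, and the sample DF.~II, {\it Z. Wahrsch. Verw. Gebiete} 34 (1976).
\bibitem{CKS} E.~A. Carlen, S. Kusuoka and D.~W. Stroock, Upper bounds for symmetric Markov transition functions, {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 23 (1987).
\end{thebibliography}

\end{document}
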